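# A short proof of finite convergence for a class of nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zeng proved that a semi-iterative algorithm solves the complementarity problem for $Ax+\Psi(x)$ in finitely many steps when $A$ is a nonsingular $M$-matrix and $\Psi$ is diagonal, differentiable and nondecreasing. We give a short, self-contained proof that needs only continuity in place of differentiability. A sign-preserving change of variables turns each subproblem into a fixed point equation and makes the whole iterate increase. Each component therefore becomes nonnegative at most once, and at most $n$ nontrivial systems are solved in dimension $n$. Under the same assumptions, the proof covers upper obstacle and mixed problems. The singular case considered by Xu and Zeng follows under their compatibility condition.

**MSC:** 90C33; 65H10

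**Keywords:** complementarity problem; $M$-matrix; finite termination; monotone contraction

## 1 Introduction

Consider the problem of finding $y\in\mathbb R^n$ with

$$y\ge\phi,\qquad F(y)\ge0,\qquad (y-\phi)^TF(y)=0,\tag{1.1}$$

where $\phi\in\mathbb R^n$ is given and

$$F(y)=Ay+\Psi(y),\qquad \Psi(y)=(\Psi_1(y_1),\dots,\Psi_n(y_n))^T.$$

Discrete obstacle problems with a nonlinear source have this almost linear form. Xu and Zeng [1] proposed an algorithm for (1.1) that extends the linear iteration of Brugnano and Sestini [2]. Their main result [1, Theorem 3.1] assumes that $A$ is a nonsingular $M$-matrix and that the $\Psi_i$ are differentiable and nondecreasing. It states that the algorithm is well defined and reaches the solution in finitely many steps. They obtain solvability of the subproblems from the theory of $M$-functions, and they compare successive iterates through a matrix identity and averaged Jacobians.

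Methods of this kind go back to Chandrasekaran [3] for $Z$-matrices and to Tamir [4] for their nonlinear analogues. They are also known as primal-dual active set methods [5] and as Howard's policy iteration [6, 7]. The shortest convergence proofs that we know treat the linear case; see [2, Section 4] and [7, Section 2.1]. They use the fact that each subproblem has an $M$-matrix, prove that the approximate solutions increase, and then deduce that the index sets are nested. To carry them over to (1.1), one also needs an existence theorem and a comparison principle for the nonlinear subproblems.

In this paper, we work in different variables. For $\phi=0$, a substitution reduces the algorithm to

$$z^{k+1}=G(P^kz^{k+1}),$$

where $G$ is an order-preserving contraction in a componentwise sense and, for $k\ge1$, the matrix $P^k$ deletes the negative components of $z^k$. The convergence proof is then the inequality

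$$z^k=G(P^{k-1}z^k)\le G(P^kz^k).$$

It forces $z^k\le z^{k+1}$, and the index sets are nested because they are the sign patterns of an increasing sequence. One elementary fixed point lemma gives solvability, monotonicity and uniqueness together. We use no derivatives, matrix inverses or $M$-function theory, and no property of $M$-matrices beyond their definition.

The tools are classical. Inverting the diagonal part of an almost linear map to obtain a contraction is standard in the theory of relaxation methods [8, Section 13.1]. The displayed inequality is the policy improvement step of dynamic programming, in Denardo's setting of monotone contractions [9]; see [10, Chapter 8] for general finite termination results. It is also known that active set updates depend only on signs and so tolerate rescaling (see, *e.g.*, [11, Section 3.1]). Our contribution is the choice of rescaling, which reduces the theorem of [1], including its iteration bound, to this one step.

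Section 2 contains the fixed point lemma, and Section 3 proves the convergence theorems. Section 4 treats upper obstacle and mixed problems, and Section 5 concludes.

## 2 Some preliminaries

Inequalities, absolute values, minima and $z^+=\max\{z,0\}$ are taken componentwise. A map is *isotone* if it preserves $\le$. An *$M$-matrix* always means a nonsingular one, that is,

$$A=sI-B,\qquad B\ge O,\qquad \rho(B)<s.$$

Translating the variables by $\phi$ replaces $\Psi$ by $\Psi(\cdot+\phi)+A\phi$ and preserves all our hypotheses. *We therefore take $\phi=0$ in this section and in all proofs.*

Let $A$ be an $M$-matrix and let each $\Psi_i:\mathbb R\to\mathbb R$ be continuous and nondecreasing. Write

$$F(y)=h(y)-By-b,\qquad h(y)=sy+\Psi(y)-\Psi(0),\qquad b=-\Psi(0).\tag{2.1}$$

Each $h_i$ is continuous, vanishes at $0$, and has difference quotients at least $s>0$. It is thus an increasing, sign-preserving bijection of $\mathbb R$ whose inverse is $1/s$-Lipschitz. Hence

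$$G(z)=b+Bh^{-1}(z)$$

is isotone and satisfies $|G(u)-G(w)|\le C|u-w|$, where $C=B/s\ge O$ and $\rho(C)<1$.

We need the following standard form of the contraction principle. It applies to $Q(z)=z^+$, and to $Q(z)=Pz$ for any diagonal matrix $P$ of zeros and ones.

**Lemma 2.1** *Let $Q:\mathbb R^n\to\mathbb R^n$ be isotone with $|Q(u)-Q(w)|\le|u-w|$ for all $u,w$. Then $H=G\circ Q$ has exactly one fixed point $z$, and $u\le H(u)$ implies $u\le z$.*

*Proof* We have $|H^m(u)-H^m(w)|\le C^m|u-w|$, and $\sum_m C^m$ converges. Taking $w=H(u)$ shows that every orbit $\{H^m(u)\}$ converges, and its limit is a fixed point by continuity. The same estimate shows that any two fixed points coincide. If $u\le H(u)$, the orbit is nondecreasing, so its limit is at least $u$. □

## 3 Finite convergence of the semi-iterative algorithm

Let $P(x)$ be the diagonal matrix whose $i$th diagonal entry is $1$ if $x_i\ge\phi_i$ and $0$ otherwise. In terms of $F$, the method of [1] reads as follows.

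**Algorithm 3.1** Start with $P^0=O$. For $k=0,1,\dots$, perform two steps.

Step 1: Find $x^{k+1}$ such that

$$(I-P^k)(x^{k+1}-\phi)+F(y^{k+1})=0,\qquad\text{where } y^{k+1}=\phi+P^k(x^{k+1}-\phi).\tag{3.1}$$

Step 2: Put $P^{k+1}=P(x^{k+1})$. If $(P^{k+1}-P^k)(x^{k+1}-\phi)=0$, stop and return $y^{k+1}$.

Iteration $k=0$ is just the evaluation $x^1=\phi-F(\phi)$.

**Theorem 3.1** *Suppose that $A$ is an $M$-matrix and that each $\Psi_i$ is continuous and nondecreasing. Then every system (3.1) has exactly one solution, and $P^0\le P^1\le\cdots$. Algorithm 3.1 stops at some $k\le n$ and returns the unique solution of (1.1).*

*Proof* In (3.1), substitute

$$z^{k+1}=(I-P^k)x^{k+1}+h(P^kx^{k+1}).$$

This applies $h_i$ to the components selected by $P^k$ and leaves the others alone. It is therefore a sign-preserving bijection of $\mathbb R^n$, and $P^kz^{k+1}=h(y^{k+1})$. By (2.1), system (3.1) becomes $z^{k+1}=b+By^{k+1}$, that is,

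$$z^{k+1}=G(P^kz^{k+1}).\tag{3.2}$$

By Lemma 2.1, it has exactly one solution.

For $k\ge1$ we have $P^k=P(x^k)=P(z^k)$, so $P^{k-1}z^k\le(z^k)^+=P^kz^k$. Hence

$$z^k=G(P^{k-1}z^k)\le G(P^kz^k).\tag{3.3}$$

Lemma 2.1 gives $z^k\le z^{k+1}$, and so $P^k\le P^{k+1}$. The chain $O=P^0\le P^1\le\cdots\le I$ has at most $n$ strict increases, so the stopping test holds for some $k\le n$.

When the test holds, $y^{k+1}=P^{k+1}x^{k+1}=(x^{k+1})^+$, and (3.1) gives $F(y^{k+1})=y^{k+1}-x^{k+1}=(-x^{k+1})^+$. Thus $y^{k+1}$ solves (1.1).

Finally, if $y$ is any solution, then $h(y)$ and $F(y)$ are nonnegative with disjoint supports. So $z=h(y)-F(y)=b+By$ satisfies $z^+=h(y)$ and $z=G(z^+)$. Lemma 2.1 determines $z$, and hence $y$. □

The monotonicity statement [1, Theorem 3.2] is an immediate consequence.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the iterates satisfy $\phi=y^1\le y^2\le\cdots$ and $\min\{y^k-\phi,F(y^k)\}\le0$.*

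*Proof* Since $P^0=O$, we have $y^1=0$. For $k\ge1$,

$$h(y^k)=P^{k-1}z^k\le P^kz^k\le P^kz^{k+1}=h(y^{k+1}),$$

so $y^k\le y^{k+1}$. By (3.1), $(I-P^{k-1})y^k=0$ and $P^{k-1}F(y^k)=0$. Thus, for each $i$, one of $y^k_i$ and $F_i(y^k)$ vanishes. □

**Remark 3.1** The original iterates $x^k$ need not increase. For $n=1$, $\phi=0$ and $F(y)=2y-2$, we get $x^1=2$ and $x^2=1$. This is the reason for passing to $z^k$.

**Remark 3.2** The bound $k\le n$ is attained. Take $\phi=0$, $\Psi\equiv(-n,1,\dots,1)^T$ and $A=I-B$, where $B$ has ones on the subdiagonal and zeros elsewhere. By induction,

$$x^{k+1}=(n,n-1,\dots,n-k,-1,\dots,-1)^T,\qquad 0\le k<n,$$

and the test fails for each of these $k$. The count of $n$ steps in [1] must therefore be read as excluding the explicit iteration $k=0$. Related lower bounds appear in [7].

The singular case [1, Theorem 3.3] reduces to the nonsingular one. The hypotheses of that theorem imply those below, in which $e_j$ denotes the $j$th unit vector.

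**Theorem 3.3** *Suppose that each $\Psi_i$ is continuous and nondecreasing, that $A+e_je_j^T$ is an $M$-matrix for every $j$, and that some $v>0$ satisfies $v^TA=0$ and $v^T\Psi(\phi)\ge0$. Then Algorithm 3.1 is well defined and stops at some $k<n$ with a solution of (1.1). The conclusions of Theorem 3.2 also hold.*

*Proof* We show by induction that $P^0\le\dots\le P^k\ne I$ whenever iteration $k$ is reached. This is clear for $k=0$. Assume it for $k$, and choose $j$ with $P^ke_j=0$. Replacing $A$ by $A+e_je_j^T$ does not change iterations $0,\dots,k$. By Theorems 3.1 and 3.2, iteration $k$ is well defined, $P^k\le P^{k+1}$, and $0=y^1\le\dots\le y^{k+1}$.

If $P^{k+1}=I$, then $F(y^{k+1})=-(I-P^k)x^{k+1}\le0$, whereas

$$v^TF(y^{k+1})=v^T\Psi(y^{k+1})\ge v^T\Psi(0)\ge0.$$

Hence $(I-P^k)x^{k+1}=0$ and the algorithm stops. This completes the induction.

Each failed test increases the rank of $P^k$, so the algorithm stops at some $k<n$. Our proofs that the output solves (1.1) and that $\min\{y^k,F(y^k)\}\le0$ used no assumption on $A$, so they still apply. □

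## 4 Some extensions

The upper obstacle problem is

$$y\le\phi,\qquad F(y)\le0,\qquad (y-\phi)^TF(y)=0.\tag{4.1}$$

For this problem, [1, Algorithm 4.1] is Algorithm 3.1 with $P(x)$ selecting the indices where $x_i\le\phi_i$.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, this algorithm is well defined and returns the unique solution of (4.1) at some $k\le n$. The sequence $\{P^k\}$ is nondecreasing and $\{y^k\}$ is nonincreasing.*

*Proof* Change the signs of $x$, $y$ and $\phi$, and apply Theorems 3.1 and 3.2 to $Ay-\Psi(-y)$. □

In the mixed problem, the indices are partitioned into $N_1$ and $N_2$, and we require

$$\min\{y_i-\phi_i,F_i(y)\}=0\quad(i\in N_1),\qquad F_i(y)=0\quad(i\in N_2).\tag{4.2}$$

Fix arbitrary values $\phi_i$ for $i\in N_2$. Then [1, Algorithm 4.2] is Algorithm 3.1 with the diagonal entries of $P^0$ and $P(x)$ set to $1$ on $N_2$.

**Theorem 4.2** *Under the assumptions of Theorem 3.1, this algorithm is well defined and returns the unique solution of (4.2) at some $k\le|N_1|$. Both $\{P^k\}$ and $\{y^k\}$ are nondecreasing.*

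*Proof* Replace $z^+$ by $Q(z)=P(z)z$, whose components are $z_i^+$ on $N_1$ and $z_i$ on $N_2$. We still have $P^{k-1}z^k\le Q(z^k)=P^kz^k$ and $P^0\le P^1$. Thus (3.2), (3.3) and the monotonicity of $P^k$ and $y^k$ follow as before, and only $|N_1|$ entries of $P^k$ can change.

At termination, $y^{k+1}=Q(x^{k+1})$ and $F(y^{k+1})=Q(x^{k+1})-x^{k+1}$, which gives (4.2). For any solution $y$, the vector $z=h(y)-F(y)$ satisfies $Q(z)=h(y)$ and $z=G(Q(z))$. Uniqueness follows from Lemma 2.1. □

## 5 Final remark

For $\phi=0$, equation (3.2) says that the vectors $z^k$ are the iterates of Algorithm 3.1 applied to $F\circ h^{-1}=I-G$. The algorithm selects the same indices for this map as for $F$, but for $I-G$ its iterates increase. The substitution is needed only in the proof, and an implementation never has to evaluate $h^{-1}$.

## References

1. Xu, H, Zeng, J: Finite algorithms for the numerical solutions of a class of nonlinear complementarity problems. J. Inequal. Appl. (2015)
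2. Brugnano, L, Sestini, A: Iterative solution of piecewise linear systems for the numerical solution of obstacle problems. arXiv:0912.3222 (2009)
3. Chandrasekaran, R: A special case of the complementary pivot problem. Opsearch **7**, 263-268 (1970)
4. Tamir, A: Minimality and complementarity properties associated with Z-functions and M-functions. Math. Program. **7**, 17-31 (1974)
5. Hintermüller, M, Ito, K, Kunisch, K: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. **13**, 865-888 (2003)
6. Bokanowski, O, Maroso, S, Zidani, H: Some convergence results for Howard's algorithm. SIAM J. Numer. Anal. **47**, 3001-3026 (2009)
7. Reisinger, C, Witte, JH: On the use of policy iteration as an easy way of pricing American options. arXiv:1012.4976 (2010)
8. Ortega, JM, Rheinboldt, WC: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
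9. Denardo, EV: Contraction mappings in the theory underlying dynamic programming. SIAM Rev. **9**, 165-177 (1967)
10. Sargent, TJ, Stachurski, J: Dynamic Programming: Finite States. arXiv:2401.10473 (2024)
11. Papadopoulos, IPA, Hintermüller, M: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026)
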